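# How small can the weights be in high-dimensional time-varying Aalen and Cox models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the oracle inequality of Alaya, Allart, Guilloux and Lemler for total-variation penalized estimation of $p$ time-varying coefficients on $L$ time intervals. Its data-driven weights contain a level of order $\log(pL)$. We ask for the smallest level at which any estimator with values in the same sieve can satisfy the inequality, in the Cox model and in the Aalen model with known baseline. The worst case is taken over horizons and predictable designs with $n$ independent individuals, bounded covariates, and at most $m$ further events expected per individual at any time. If $\log p\le n^{1/5}$, this level is asymptotically within a factor five of $\log(pL_{\rm eff})$, where
$$L_{\rm eff}=\min\{L,\log(en)\}+\min\{L,m\}\log(em).$$
In particular, $\log L$ can be replaced by $\log\log n$ for survival data. If $p\le n$ and $m\gg\log n$, the level is exactly $(1+o(1))\log(pL_{\rm eff})$, and at this level the factor 2 in front of the penalty cannot be lowered.

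**Keywords.** Time-varying coefficients; Total-variation; Oracle inequalities; Predictable censoring; Lower bounds

**MSC:** 62N02, 62C20

## Introduction

In longitudinal health records, follow-up often ends because of what has been observed. A treatment may be withdrawn after a cluster of adverse events, for example. The counting process framework allows this, since it only requires the at-risk process to be predictable (Andersen et al. 1993). In that framework, Alaya et al. 2018 estimate time-varying coefficients by histograms with a weighted total-variation penalty. They bound the loss by the best trade-off between the approximation error and twice the penalty.

Two features of their bound look wasteful. The level $\log(pL)$ treats the $L$ possible jumps of a coefficient as unrelated, although the corresponding step functions are nested. In Gaussian regression, one jump costs only $\log\log L$ (Gao, Han, and Zhang 2020). The factor 2 charges the oracle for the worst possible noise, although the noise in a fixed direction carries no logarithm.

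We show that the first loss is real for survival data, and we remove it. For long records of recurrent events and $p\le n$, both features are necessary for every estimator with values in the sieve. The examples have i.i.d. individuals and constant covariates. Only the censoring reacts to the past.

Weights based on an observed variance were developed by Gaïffas and Guilloux 2012, Hansen, Reynaud-Bouret, and Rivoirard 2015, Alaya, Gaïffas, and Guilloux 2015, and Lemler 2016, using union bounds over the dictionary. Minimal levels are known for particular procedures in Poisson, density and regression models (Reynaud-Bouret and Rivoirard 2010; Bertin, Le Pennec, and Rivoirard 2011; Bellec 2018). After their Theorem 2, Hansen et al. describe such a calibration as out of reach in their counting process setting. Sancetta 2018 gives a lower bound on rates for point processes with many covariates. To our knowledge, no exact constant valid for all sieve estimators was available, nor was the role of the number of events per individual known.

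That adaptive designs can make logarithmic factors necessary is known in linear regression (Khamaru et al. 2021; Lattimore 2023). Our Theorem 3 builds on the logarithmic detection delay of Lorden 1971. A related cost appears in online prediction (Gafni, Iyengar, and Zeevi 2026), whereas our estimators see all the data.

The next two sections set out the models and the estimators. We then state the results. The proofs are in the Supplementary Material.

## Framework and models

We observe $(X_i,Y_i,N_i)$, $i=1,\dots,n$, on $[0,\tau]$. The $\mathbb R^p$-valued covariates $X_i$ and the at-risk indicators $Y_i$ are predictable for a filtration $(\mathcal F_t)$. The counting processes $N_i$ have no common jumps and have intensities $Y_i(t)\lambda_\star(t,X_i(t))$. We write $M_i$ for the compensated processes.

We assume that $\lambda_\star=\lambda_{\beta^\star}$ for a bounded measurable function $\beta^\star$, where
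$$\lambda_\beta(t,x)=\exp(x\beta(t))\quad\text{(Cox)},\qquad \lambda_\beta(t,x)=1+x\beta(t)\quad\text{(Aalen)}.$$
Both models read $\lambda_\beta=\psi'(x\beta)$, with $\psi(y)=e^y$ or $\psi(y)=(1+y)^2/2$. The Cox model is that of Alaya et al. 2018. In the Aalen model we have added a known baseline, so that $\beta=0$ produces events. A penalized baseline is discussed after Theorem 3.

**Assumption 1.** *The individuals are independent, $|X_i^j|\le1$, and for some $m\ge1$,*
$$\mathbb E[N_i(\tau)-N_i(t)\mid\mathcal F_t]\le m\quad\text{for all } i \text{ and } t.$$

Survival data satisfy the last condition with $m=1$, whatever the hazard. Recurrent events with intensity at most $B$ satisfy it with $m=1\vee B\tau$.

The loss of a candidate $\lambda$ is
$$D_n(\lambda)=\frac1n\sum_{i=1}^n\int_0^\tau d\big(\lambda_\star(t,X_i(t)),\lambda(t,X_i(t))\big)Y_i(t)\,dt,$$
with $d(x,y)=x\log(x/y)-x+y$ in the Cox model and $d(x,y)=(x-y)^2/2$ in the Aalen model. These are the empirical Kullback divergence and half the squared empirical norm. We write $D_n(\beta)$ for $D_n(\lambda_\beta)$. All results hold in both models.

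## Penalized piecewise constant estimators

Let $t_l=l\tau/L$ and $I_l=(t_{l-1},t_l]$. The sieve $\mathcal H$ consists of the functions $\beta$ whose $j$-th coordinate takes a constant value $\beta_{j,l}\in\mathbb R$ on each $I_l$. Put $\Delta\beta_{j,l}=\beta_{j,l}-\beta_{j,l-1}$, with $\beta_{j,0}=0$, and
$$Z_{j,l}=\sum_i\int_{(t_{l-1},\tau]}X_i^j\,dM_i,\qquad \hat S_{j,l}=\sum_i\int_{(t_{l-1},\tau]}(X_i^j)^2\,dN_i .$$
The weights and the penalty at *level* $u\ge1$ are
$$\hat\gamma_{j,l}(u)=\frac{\sqrt{2u\hat S_{j,l}}+10u}{n},\qquad \|\beta\|_u=\sum_{j,l}\hat\gamma_{j,l}(u)\,|\Delta\beta_{j,l}|.\tag{1}$$
The penalized estimator minimizes $\ell_n(\beta)+\|\beta\|_u$ over $\mathcal H$, where
$$\ell_n(\beta)=\frac1n\sum_i\Big\{\int_0^\tau\psi(X_i\beta)Y_i\,dt-\int_0^\tau X_i\beta\,dN_i\Big\}.$$
The oracle inequality under study is
$$D_n(\hat\lambda)\le\inf_{\beta\in\mathcal H}\big\{D_n(\beta)+2\|\beta\|_u\big\}.\tag{2}$$
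After normalizing the histogram basis, Theorems 1 and 2 of Alaya et al. 2018 have this form. The leading term of their weights corresponds to $u$ of order $\log(pL)$.

We define the *critical level* $u^*=u^*(n,p,L,m)$ as the infimum of the $u$ with the following property: for every $\tau$, some estimator $\hat\lambda=\lambda_{\hat\beta}$ with $\hat\beta\in\mathcal H$ satisfies (2) with probability at least $0.99$ under every law obeying Assumption 1. This estimator need not be penalized or computable.

## Theoretical guarantees and their limits

Throughout, $C$ denotes an absolute constant, and
$$L_{\rm eff}=\big(L\wedge\log(en)\big)+(L\wedge m)\log(em).$$

**Theorem 1.** *Under Assumption 1, for every $u\ge1$, with probability at least $1-Cu^8pL_{\rm eff}e^{-u}$, we have $|Z_{j,l}|\le n\hat\gamma_{j,l}(u)$ for all $j,l$, and the penalized estimator exists and satisfies (2).*

For survival data, a level $(1+o(1))(\log p+\log\log n)$ therefore suffices, however fine the partition.

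The lower bounds concern sequences of parameters $(n,p,L,m)$ and hold from some index on. A *design* is a rule generating $X_i$ and $Y_i$ from the past. Our designs do not depend on $\beta^\star$ and are known to the estimator, which may be randomized. All the examples satisfy Assumption 1 and have $\tau=Lm$, i.i.d. individuals, covariates constant in time, and $\lambda_\star\in[1/2,3/2]$.

Our main result gives the exact constant.

**Theorem 2.** *Suppose that $p\le n$ and $m/\log(ep)\to\infty$. Fix $\varepsilon\in(0,1)$ and put*
$$U=\log\big(p\,(L\wedge m)\log(em)\big),\qquad u=(1-\varepsilon)U.$$
*There is a design such that, for every estimator $\hat\beta\in\mathcal H$, some $\beta^\star$ gives probability at least $0.03$ to the event*
$$D_n(\hat\beta)>\inf_{\beta\in\mathcal H}\big\{D_n(\beta)+2\|\beta\|_u\big\}+\frac{\varepsilon^4U}{1000\,n}.\tag{3}$$
*The same holds if the number 10 in (1) is replaced by any other positive constant.*

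The last sentence shows that, at level $(1+o(1))U$, the factor 2 cannot be replaced by a smaller constant. Indeed, multiplying the weights by $c<1$ multiplies the level by $c^2$ and changes the number 10.

To see where the factor comes from, note that the proof of Theorem 1 gives
$$D_n(\hat\beta)\le D_n(\beta)+\|\beta\|_u-\frac1n\sum_{j,l}Z_{j,l}\Delta\beta_{j,l}.\tag{4}$$
For fixed $\beta$ the last term is centered. But the best $\beta$ depends on the censoring, and hence on the noise. In our example, the noise at its jump is as large as the weight and has the unfavourable sign.

Theorem 2 uses a truth that varies inside the intervals $I_l$, and estimators that do not. The next result removes both restrictions, at the price of the constant.

**Theorem 3.** *Let $1\le s\le p\le n$ and $V=\log(p(L\wedge m)/s)$. Suppose that $V\to\infty$ and $m/V\to\infty$. There is a design such that, for every estimator $\hat\lambda$, some $\beta^\star\in\mathcal H$ with at most $s$ nonzero jumps, at most one per covariate, satisfies with probability at least $0.03$*
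$$D_n(\hat\lambda)\ge\frac{sV}{1200\,n}\qquad\text{and}\qquad\|\beta^\star\|_u\le\frac{600\,s\sqrt{uV}}{n}\quad\text{for all }u\le V.$$

Thus a level of order $V$ is needed even if the right side of (2) is multiplied by a constant and a remainder $o(sV/n)$ is added. For $p=s=1$, a single jump costs $\log(L\wedge m)/n$ in the worst case, in place of the iterated logarithm of Gaussian regression.

Theorem 3 also applies to the Aalen model with a penalized baseline. Treat the baseline as the coefficient of an additional constant covariate. The example has at most $pm$ events on average, so this adds $O_P(\sqrt{upm}+u)/n$ to the penalty of $\beta^\star$. For $s=p\ge m$ this is $o_P(sV/n)$, and a level of order $\log(L\wedge m)$ remains necessary.

The first term of $L_{\rm eff}$ is needed already for survival data.

**Theorem 4.** *Suppose that $\log p\le n^{1/5}$ and $U_0=\log(p(L\wedge\log(en)))\to\infty$. Fix $\varepsilon\in(0,1/4)$. There is a design with at most one event per individual such that every estimator $\hat\lambda$ violates (2) at level $(1/4-\varepsilon)U_0$, with probability at least $0.03$, for some $\beta^\star\in\mathcal H$.*

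**Corollary 1.** *If $pL_{\rm eff}\to\infty$ and $\log p\le n^{1/5}$, then*
$$\big(\tfrac15-o(1)\big)\log(pL_{\rm eff})\le u^*\le(1+o(1))\log(pL_{\rm eff}).$$
*If $p\le n$ and $m/\log(en)\to\infty$, then*
$$u^*=(1+o(1))\log(pL_{\rm eff}).$$

In the second regime, suppose also that $L\le m$ and $\log\log m=o(\log(pL))$. Then $u^*\sim\log(pL)$, so the union bound over all $pL$ jumps is exact to first order. For survival data, Theorems 1 and 4 place the constant between $1/4$ and $1$. We do not determine its value in that case.

## Supplementary Material

Put $\phi(y)=\psi(y)-\psi(0)-y$. Then $\phi\ge0$, $\phi(y)\ge y^2/2$ for $y\ge0$, and $\phi(y)\sim y^2/2$ at $0$. Direct calculation gives, for $\beta\in\mathcal H$,
$$n\{D_n(\beta)-D_n(0)\}=\sum_i\int_0^\tau\big\{\phi(X_i\beta)-(\lambda_\star-1)X_i\beta\big\}Y_i\,dt,\tag{5}$$
$$\ell_n(\beta)-\ell_n(0)=D_n(\beta)-D_n(0)-\frac1n\sum_{j,l}Z_{j,l}\Delta\beta_{j,l}.\tag{6}$$

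### Proof of Theorem 1

Fix $j$ and predictable processes $H_i$ with $|H_i|\le|X_i^j|$. Put
$$W(t)=\sum_i\int_0^tH_i\,dM_i,\qquad A(t)=\sum_i\int_0^t(X_i^j)^2\lambda_\star Y_i\,dr,\qquad S(t)=A(\tau)-A(t).$$

**Lemma 1.** *For $u\ge1$, with probability at least $1-Cu^8L_{\rm eff}e^{-u}$,*
$$|W(\tau)-W(t)|\le\sqrt{2uS(t)}+5u\qquad\text{for all }t\in\{t_0,\dots,t_{L-1}\}.$$

*Proof.* We use two forms of Bernstein's inequality.

(B1) Let $\sigma$ be a stopping time and $v>0$. With probability at least $1-2e^{-u}$, we have $|W(t)-W(\sigma)|\le\sqrt{2uv}+u$ for all $t\ge\sigma$ such that $A(t)-A(\sigma)\le v$. This follows from inequality (3.3) of Hansen et al. 2015, applied at the first crossing time.

(B2) Let $\xi_i\ge0$ be independent, with $\mathbb E\xi_i^q\le q!\,m^{q-1}\mathbb E\xi_i$ for all integers $q\ge2$, and let $w=\sum_i\mathbb E\xi_i$. With probability at least $1-2e^{-u}$, we have $|\sum_i\xi_i-w|\le2\sqrt{mwu}+mu$ (Boucheron, Lugosi, and Massart 2013, Theorem 2.10).

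Let $\xi_i=\int f$ be the contribution of individual $i$ to an increment of $A$ over a deterministic interval. Write
$$\xi_i^q=q!\int_{r_1<\dots<r_q}f(r_1)\cdots f(r_q)\,dr$$
and condition the innermost integral on $\mathcal F_{r_{q-1}}$, as in Khasminskii's lemma. Assumption 1 gives $\mathbb E\xi_i^q\le qm\,\mathbb E\xi_i^{q-1}$, so (B2) applies.

Take $u\ge2$, $\eta=u^{-2}$ and $v_0=2mu^5$. Since $2\sqrt{mwu}\le\eta w+mu/\eta$, an increment $\xi$ of $A$ over a deterministic interval satisfies
$$|\xi-\mathbb E\xi|\le\eta(\mathbb E\xi+v_0)\tag{7}$$
with probability at least $1-2e^{-u}$. Call a grid point $t$ *early* if $\mathbb ES(t)>v_0$, and *late* otherwise.

*Early points.* Group them according to the interval $(v_0(1+\eta)^k,v_0(1+\eta)^{k+1}]$ that contains $\mathbb ES(t)$. Since $\mathbb ES(0)\le nm$, there are at most $2u^2(L\wedge\log(en))$ nonempty groups.

Let $t'\le t''$ be the extreme points of a group, and let $w=\mathbb ES(t'')$. Two applications of (7) give
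$$|S(t'')-w|\le2\eta w,\qquad A(t'')-A(t')\le3\eta w.$$
Apply (B1) from $t''$ with $v=(1+2\eta)w$, and from $t'$ with $v=3\eta w$. Outside probability $8e^{-u}$, every $t$ in the group satisfies $S(t)\ge(1-2\eta)w$ and
$$|W(\tau)-W(t)|\le\sqrt{2uw}\,\big(\sqrt{1+2\eta}+2\sqrt{3\eta}\big)+3u\le(1+C/u)\sqrt{2uS(t)}+3u.$$

*Late points.* Let $t'$ be the first one. By (7), $S(t')\le2v_0$ outside probability $2e^{-u}$. Consider two families of stopping times: the late points themselves, and
$$\sigma_k=\tau\wedge\inf\{t\ge t':A(t)-A(t')\ge k\},\qquad k=0,\dots,\lfloor2v_0\rfloor.$$
Use the smaller family, which has at most $5u^5(L\wedge m)$ members. When $S(t')\le2v_0$, each late $t$ is preceded by a member $\sigma\le t$ with $A(t)-A(\sigma)\le1$.

Apply (B1) from every member, with every $v=(1+\eta)^k$, $0\le k\le\lceil2u^2\log(2v_0)\rceil$. This makes at most $Cu^8(L\wedge m)\log(em)$ applications. Use $v=1$ between $\sigma$ and $t$, and the smallest available $v\ge S(\sigma)$ between $\sigma$ and $\tau$. We obtain
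$$|W(\tau)-W(t)|\le\sqrt{2u(1+\eta)(S(t)+1)}+\sqrt{2u}+2u\le(1+C/u)\sqrt{2uS(t)}+5u.$$

This proves the lemma for $u\ge2$ with an extra factor $1+C/u$. Since $(1+C/u)^2u\le u+C'$ for an absolute $C'$, applying the result at $u-C'$ removes that factor. The range $u<C'+2$ is covered by enlarging the constant in the probability bound. ∎

Apply Lemma 1 for every $j$, with $H_i=X_i^j$ and with $H_i=(X_i^j)^2$. Write $S=S(t_{l-1})$. The second choice gives $S\le\hat S_{j,l}+\sqrt{2uS}+5u$, and hence
$$\sqrt{2uS}\le\sqrt{2u\hat S_{j,l}}+(1+\sqrt{11})u.$$
The first choice then gives $|Z_{j,l}|\le n\hat\gamma_{j,l}(u)-u/2$.

By (6) and $D_n\ge0$, the penalized criterion is coercive, so a minimizer $\hat\beta$ exists. Comparing the criterion at $\hat\beta$ and at $\beta$ gives (4). Bounding the last term of (4) by $\|\beta\|_u$ gives (2). ∎

### A design shared by Theorems 2 and 3

Give the individuals independent uniform labels $J_i\in\{1,\dots,n\}$, and set $X_i^j=\mathbf 1(J_i=j)$. We say that $i$ *carries* $j$ if $J_i=j$. Individuals with $J_i>p$ are never at risk. A given covariate has exactly one carrier with probability $(1-1/n)^{n-1}\ge1/e$. Conditionally on this event, every other covariate still has one carrier on average.

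Given the labels and $\beta^\star$, let $\tilde N_i$ be independent Poisson processes with intensities $\lambda_\star(t,X_i)$, and let $N_i=\int Y_i\,d\tilde N_i$. In each proof we define *alarms* from $\tilde N_i$ and censor an individual permanently just after its first alarm. This makes $Y_i$ predictable.

### Proof of Theorem 2

We construct many trials, each with either no effect or an effect of $2z$ standard deviations. An individual is censored when its count lies halfway between the two. In every other trial, the effect is cancelled before the end of the sieve interval.

**Step 1: scales.** We have $U\to\infty$ and $m/U\to\infty$. Put $\rho=U\wedge\sqrt{m/U}$, which tends to infinity, and $\mu_k=U\rho^k$. There are positive integers $b\le L$ and $k_0$ such that
$$8b\mu_{k_0}\le m,\qquad e^{(1-o(1))U}\le pbk_0\le e^U.\tag{8}$$

If $L\le\sqrt m$ and $U\le m^{1/8}$, then $\rho=U$. Take $b=L$ and the largest $k_0$ with $8\mu_{k_0}\le\sqrt m$. Then $\log m/(5\log U)\le k_0\le\log m$, which gives (8).

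Otherwise $U\ge\frac12\log m$, so $\log\log(em)=o(U)$. Take $k_0=1$ and $b=L\wedge\lfloor m/(8\mu_1)\rfloor$. Since $m/\mu_1\to\infty$ and $\mu_1\le U^2$, we have $b\ge(L\wedge m)/(16U^2)$, which gives (8) again.

**Step 2: trials.** In each $I_l$ with $l\le b$, place consecutive intervals of lengths $2\mu_1,\dots,2\mu_{k_0}$. Their total length is at most $4\mu_{k_0}\le m/(2b)$, so they fit. The *trial* $r=(j,l,k)$ is the $k$-th of these intervals, used for the carriers of $j$. Put
$$z=\sqrt{(2-\varepsilon)U},\qquad\delta_k=2z/\sqrt{\mu_k}\le\sqrt{8/\rho}.$$

Draw independent fair bits $h_r\in\{0,1\}$. Choose $\beta_j^\star$ so that the intensity of the carriers of $j$ is $1+h_r\delta_k$ on the first half of trial $r$, $1-h_r\delta_k$ on its second half, and $1$ outside the trials. Probabilities below include the randomness of these bits.

Consider one carrier and one trial, and drop the index $k$. If $\nu$ is the count of $\tilde N_i$ on the first half, the likelihood ratio of $h_r=1$ to $h_r=0$ on that half is
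$$R=(1+\delta)^\nu e^{-\delta\mu}.$$
An alarm occurs at the midpoint of the trial if $1/2\le R\le2$.

The number of values of $\nu$ that cause an alarm is of order $1/\delta$. Since $\delta\to0$ and $\delta^2\mu\to\infty$, they all have the form $\nu=\mu(1+x)$ with $x=(1+o(1))\delta/2$. By Stirling's formula, when $h_r=0$ each has probability of order
$$\mu^{-1/2}\exp\big(-\mu\{(1+x)\log(1+x)-x\}\big)=\mu^{-1/2}e^{-(1+o(1))z^2/2}.$$
When $h_r=1$, these probabilities change by a factor between $1/2$ and $2$. As $\delta\sqrt\mu=2z$, the alarm probability is
$$q_r=e^{-(1-\varepsilon/2+o(1))U},$$
uniformly in $r$.

By (8), $\sum_rq_r\to\infty$, while $\max_rq_r\to0$. Retain a set of trials for which $q=\sum_rq_r\to1/2$. A carrier of $j$ is at risk only during the retained trials of $j$, until its first alarm. Its time at risk is at most $m/2$, so Assumption 1 holds.

**Step 3: a single ambiguous alarm.** Fix a retained trial $r=(j,l,k)$. With probability at least $q_r/e$, covariate $j$ has exactly one carrier, and that carrier has an alarm in $r$. Conditionally on this, the expected number of other alarms in all the processes $\tilde N_i$ is at most $q$. Hence, with probability at least $q(1-q)/e$, there is exactly one alarm, and it comes from a sole carrier.

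The count of a carrier over a whole trial is Poisson with mean $2\mu_k$. It exceeds $4\mu_k$ with probability at most $e^{-\mu_k/2}\le e^{-\rho U/2}$. By (8), the probability that this happens for some carrier and some trial tends to zero.

Let $\mathcal E$ be the following observable event: exactly one alarm is observed, in some trial $r=(j,l,k)$; covariate $j$ has exactly one carrier; and
$$\hat S_{j,l}\le(1+\delta_k+8/\rho)\mu_k.\tag{9}$$
At an alarm $\nu\le(1+\delta_k)\mu_k$, and $\sum_{k'<k}\mu_{k'}\le2\mu_k/\rho$. Therefore
$$\mathbb P(\mathcal E)\ge\frac1{4e}-o(1).$$

The likelihood factorizes over the trials. On $\mathcal E$, the factor involving $h_r$ is $R^{h_r}$. Each value of $h_r$ thus has posterior probability at least $1/3$.

**Step 4: no estimate suits both values.** Work on $\mathcal E$, with $\mu=\mu_k$ and $\delta=\delta_k$. The integral of $\lambda_\star-1$ over any completed trial vanishes. So (5) becomes
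$$n\{D_n(\beta)-D_n(0)\}=\sum_{j',l'}T_{j',l'}\,\phi(\beta_{j',l'})-h_r\delta\mu\,\beta_{j,l},\tag{10}$$
where $T_{j',l'}$ is the total time at risk in $I_{l'}$ of the carriers of $j'$. Moreover, $\mu\le T_{j,l}\le(1+4/\rho)\mu$. In particular, whether (3) holds depends only on the data, the estimate and $h_r$.

Let $c=\varepsilon^4/1000$, and suppose that (3) fails for $h_r=0$. Comparison with $\beta=0$ gives $\mu\phi(\hat\beta_{j,l})\le cU$, so $\hat\beta_{j,l}\le\sqrt{2cU/\mu}$. For the same data and $h_r=1$, identity (10) gives
$$n\{D_n(\hat\beta)-D_n(0)\}\ge-2z\sqrt{2cU}\ge-4\sqrt c\,U.$$

Now put $\theta=2(z-\sqrt{2u})$, so that $\varepsilon^2U/2\le\theta^2\le8U$. Let $\beta$ have a single jump, of size $\theta/\sqrt\mu=o(1)$, at $(j,l)$. The carrier of $j$ is not at risk after $I_l$. For $h_r=1$, (9) and (10) give
$$n\{D_n(\beta)-D_n(0)+2\|\beta\|_u\}\le\frac{\theta^2}2-2z\theta+2\theta\sqrt{2u}+o(U)=-\frac{\theta^2}2+o(U)\le-\frac{\varepsilon^2U}5.$$
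The term $10u$ in the weight contributes only $O(U/\sqrt\rho)$, and the same is true with any constant in place of 10. Since $4\sqrt c+c<\varepsilon^2/5$, inequality (3) holds for $h_r=1$.

Thus, on $\mathcal E$, (3) holds for at least one value of $h_r$. Its probability is at least $1/(12e)-o(1)>0.03$. Some fixed choice of the bits gives at least this probability. ∎

### Proof of Theorem 3

Put
$$\mu=V\big(V\wedge\sqrt{m/V}\big),\qquad \delta=2\sqrt{V/\mu},\qquad b=L\wedge\lfloor m/(2\mu)\rfloor,\qquad Q=b\lfloor p/s\rfloor.$$
Then $\delta\to0$ and $\log Q=V-O(\log V)$.

A carrier is at risk during the first $\mu$ time units of each of $I_1,\dots,I_b$, until its first alarm. Assumption 1 holds because $b\mu\le m/2$. Let $\nu(t)$ be its count during the first $t$ units of one such window. An alarm occurs when
$$R(t)=(1+\delta)^{\nu(t)}e^{-\delta t}$$
first reaches $2Q$. At that time $R(t)\le2Q(1+\delta)$.

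Under intensity $1$, $R$ is a martingale of mean one, so a window has an alarm with probability at most $1/(2Q)$. Under intensity $1+\delta$, the process $\log R(t)$ has independent increments, mean $(2+o(1))Vt/\mu$ and variance at most $8V$. By Kolmogorov's inequality, the alarm then occurs in $[\mu/4,\mu]$ with probability tending to one.

Form $s$ disjoint groups of $\lfloor p/s\rfloor$ covariates, and set the remaining coefficients to zero. Independently in each group, set all coefficients to zero with probability $2/3$. Otherwise choose uniformly one of the $Q$ pairs $r=(j,l)$, with $j$ in the group and $l\le b$. The intensity of the carriers of $j$ then jumps from $1$ to $1+\delta$ at $t_{l-1}$, and the other coefficients of the group stay zero.

Fix one group and the coefficients outside it. Write $P_0$ and $P_r$ for the laws of the data. Let $G_r$ be the event that $j$ has exactly one carrier, that its first alarm occurs in $I_l$ after at least $\mu/4$ units, and that no other alarm is observed in the group. The events $G_r$ are disjoint.

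Under $P_r$, given that $j$ has one carrier, the group's windows of intensity $1$ have at most $1/2$ alarms on average. Hence
$$P_r(G_r)\ge\frac1{2e}-o(1),\qquad\frac{dP_r}{dP_0}\le2Q(1+\delta)\ \text{ on }G_r.$$

For every admissible $y$ and $\delta\le1$,
$$d(1,y)+d(1+\delta,y)\ge\delta^2/12.$$
In the Cox model this follows from $d(x,y)\ge(\sqrt x-\sqrt y)^2$. Let $B_0$ and $B_r$ be the events that the carriers of the group contribute at least $V/24$ to $nD_n(\hat\lambda)$, with the loss computed under the respective hypothesis. Integrating over the last $\mu/4$ units before the alarm shows that $G_r\subset B_0\cup B_r$. Therefore
$$\frac23P_0(B_0)+\frac1{3Q}\sum_rP_r(B_r)\ge\frac1{3Q(1+\delta)}\sum_rP_r(G_r)\ge\frac1{6e}-o(1)\ge0.06.$$

The number of groups contributing at least $V/24$ is at most $s$ and has mean at least $0.06s$. It is thus at least $0.02s$ with probability at least $0.04$. On this event, $nD_n(\hat\lambda)\ge sV/1200$.

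Under $P_r$, each window of a carrier of $j$ from $I_l$ on has an alarm with probability at least $1/2$. So $\mathbb E\hat S_{j,l}\le4\mu$. The jumps of $\beta^\star$ have size at most $\delta$, whence
$$\mathbb E\sum_{j,l}\hat S_{j,l}^{1/2}\,|\Delta\beta^\star_{j,l}|\le2s\delta\sqrt\mu=4s\sqrt V.$$
By Markov's inequality, with probability at least $0.99$,
$$n\|\beta^\star\|_u\le400s\sqrt{2uV}+10us\delta\le600s\sqrt{uV}\qquad\text{for all }u\le V.$$
Both conclusions hold together with probability at least $0.03$ under the prior, and so for some fixed $\beta^\star$. ∎

### Proof of Theorem 4

We combine geometric scales, as in Gao, Han, and Zhang 2020, with the truncated second moment method (Ingster and Suslina 2003). The hypotheses imply $n\to\infty$. Put
$$\rho=U_0^3,\qquad k_0=L\wedge\Big\lceil\frac{\log n}{2\log\rho}\Big\rceil,\qquad Q=pk_0,\qquad \eta=\frac1{\log(en)},$$
so that $\log Q\sim U_0$.

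The covariates are independent uniform signs. Independently of them, an individual enters at $t_{k-1}$ with probability $\pi_k=(1-1/\rho)\rho^{1-k}$ for $k\le k_0$, and otherwise never enters. It is followed for a time $\eta$, or until its event if that comes first. Put
$$\mu_k=n\eta\pi_k\ge\eta\sqrt n/2,\qquad w=2(1-\varepsilon)U_0,\qquad a_k=\sqrt{w/\mu_k}.$$
Then $w\max_ka_k^2\to0$. Under $P_0$, let $\beta^\star=0$. Under $P_r$, $r=(j,k)$, let $\beta^\star$ have a single jump of size $a_k$ at $(j,k)$.

We first show that $P_0$ and $Q^{-1}\sum_rP_r$ are at total variation distance $o(1)$. We may reveal the whole underlying Poisson process on each window of length $\eta$, since this only increases the distance. Let $\Lambda_r$ be the resulting likelihood ratio, and let $\delta_r$ be the excess intensity of a generic individual under $P_r$, taken as zero if it never enters. Then
$$\log\mathbb E_0\Lambda_r\Lambda_{r'}=n\log\mathbb Ee^{\eta\delta_r\delta_{r'}}\le n\,\mathbb E\big(e^{\eta\delta_r\delta_{r'}}-1\big).$$

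Take $r'=(j',k')\ne r$ with $k\le k'$. The product $\delta_r\delta_{r'}$ is nonzero with probability at most $2\pi_{k'}$. If $j=j'$, the bound is $O(\mu_{k'}a_ka_{k'})=O(w\rho^{-1/2})=o(1)$. If $j\ne j'$, the two factors are independent given the entry time, with means $O(a_k^2)$ and $O(a_{k'}^2)$. The bound is then $O(\mu_{k'}a_k^2a_{k'}^2)=O(wa_k^2)=o(1)$.

Under $P_r$, $\log\Lambda_r$ has mean $(1+o(1))w/2$ and variance $O(w)$. So $P_r(\Lambda_r\le Q^{1-\varepsilon/2})\to1$ uniformly in $r$. Under $P_0$, the variable
$$Q^{-1}\sum_r\Lambda_r\mathbf 1(\Lambda_r\le Q^{1-\varepsilon/2})$$
therefore has mean $1-o(1)$ and second moment at most $Q^{-\varepsilon/2}+1+o(1)$. The discarded part has mean $o(1)$. Thus $Q^{-1}\sum_r\Lambda_r\to1$ in $L^1(P_0)$, which proves the claim.

Under $P_0$, inequality (2) forces the observable event $F$ that $\hat\lambda=1$ almost everywhere on the periods at risk. If $P_0(F)\le0.97$, we are done. Otherwise $P_r(F)\ge0.96$ for some $r=(j,k)$.

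Under $P_r$, the time at risk and the number of events after $t_{k-1}$ are both $(1+o_P(1))\mu_k$, by Chebyshev's inequality. On $F$, inequality (2) with the comparison point $\beta=\varepsilon\beta^\star$ would give
$$\frac w2\le(1-\varepsilon)^2\frac w2+2\varepsilon\sqrt{2uw}+o_P(U_0).$$
This requires
$$u\ge(1-\varepsilon/2)^2\,\frac w8-o_P(U_0)\ge\Big(\frac14-\frac\varepsilon2\Big)U_0-o_P(U_0).$$
At $u=(1/4-\varepsilon)U_0$, inequality (2) therefore fails with $P_r$-probability at least $0.96-o(1)$. ∎

### Proof of Corollary 1

For the upper bound, apply Theorem 1 with $u=\log(pL_{\rm eff})+9\log\log(pL_{\rm eff})$.

For the lower bounds, note that (2) becomes weaker as $u$ increases. Let $U_1=\log((L\wedge m)\log(em))$, so that
$$\log(pL_{\rm eff})\le U_0+U_1+\log2.$$
Passing to subsequences, we may assume that each of $U_0$ and $U_1$ either is bounded, and then negligible, or tends to infinity. If $U_0\to\infty$, Theorem 4 gives $U_0\le(4+o(1))u^*$. If $U_1\to\infty$, then $m\to\infty$, and Theorem 2 with one covariate, the others being zero, gives $U_1\le(1+o(1))u^*$. Adding the two bounds proves the first assertion.

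If $p\le n$ and $m/\log(en)\to\infty$, then $\log(pL_{\rm eff})=U+O(1)$, and Theorem 2 gives the second assertion. ∎
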